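# Approximate universal equivalence with few scores

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In classification with a quantizer, we observe pairs $(X,Y)$ with $Y\in[k]=\{1,\dots,k\}$. We look for a map $q$ with finite range, together with a classifier that sees only $q(X)$. The search is usually carried out with a convex surrogate loss $\Phi$, which ranks quantizers by their optimal risks $R_\Phi(q)$. Two losses are *universally equivalent* if their rankings agree under every distribution. This relation was characterized for two classes in [NWJ09], and for $k$ classes in the report [Rep] and in [DKR18]. In particular, the hinge loss of [LLW04] is universally equivalent to the 0-1 loss.

That hinge loss takes $k-1$ free scores as input. When $k$ is large, as with a vocabulary or a catalogue, one can often afford only $d\ll k$ scores. Exact equivalence is then lost, and the characterization does not say what remains. We therefore ask: *how well can a convex loss with $d$ scores rank quantizers for a given target loss $\Psi$?* We measure this by the *distortion*, the largest factor by which the $\Psi$-risk can increase when we follow the ranking of $\Phi$.

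The number of scores has mostly been studied for consistency without quantizers. A consistent convex surrogate for the 0-1 loss needs $k-1$ scores [RA16], and [FFW21] gives general lower bounds of this kind. Fewer scores suffice with an abstain option [RTA18], under noise or sparsity conditions [HKLZ09, NWKF24], or with an additive error for particular targets [ZS23, Zha26]. Consistency does not control the ranking of quantizers, which depends on the value of the Bayes risk. Surrogates that reproduce this value exactly are studied in [FFW24]. To our knowledge, the trade-off between dimension and distortion has not been considered.

Our main theorem determines this trade-off for every target that treats the labels symmetrically, up to a logarithmic factor in the dimension and a factor $1+\varepsilon$ in the distortion. The answer is an explicit quantity $\Lambda_\Psi(s)$, which measures how much the Bayes risk can drop when a distribution is pooled onto $s$ labels. No convex loss with $s-1$ scores has distortion below $\Lambda_\Psi(s)$. A single random linear layer with $O(\varepsilon^{-2}s\log(ek/s))$ scores achieves $(1+\varepsilon)\Lambda_\Psi(s)$ for all such targets at once. For a fixed distortion $\rho>1$, we obtain the following.

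| Target loss | Number of scores needed |
|---|---|
| 0-1 or hinge | $\Theta(\log k)$ |
| top-$j$ | $\Theta(j\log(ek/j))$ |
| logistic | $k^{1/\rho+o(1)}$ |
| pairwise exponential | $\Theta(k)$ |

We also show that distortion $1+\varepsilon$ for the 0-1 loss costs about $\varepsilon^{-1}\log k$ scores, whereas linear layers need about $\varepsilon^{-2}\log k$.

## 2 Pooled entropies

A *loss* is a family of functions $\Phi_c:\mathcal A\to\mathbb R$, $c\in[k]$, each bounded below. Subtracting constants does not change the ranking of quantizers, so we always normalize $\inf\Phi_c=0$. We call $\Phi$ a *convex loss with $d$ scores* if $\mathcal A\subseteq\mathbb R^d$ is convex and each $\Phi_c$ is convex. The *entropy* of a loss is
$$H_\Phi(u)=\inf_{\alpha\in\mathcal A}\langle u,\Phi(\alpha)\rangle,\qquad u\in\mathbb R_+^k .$$
It is nonnegative, concave and positively homogeneous, and it vanishes on the coordinate axes. We write $\Delta_k$ for the probability simplex and $C,C_0,\dots$ for positive absolute constants. The lemmas of this section are proved in the appendix.

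**Lemma 2.1.** *Let $\Phi$ be a convex loss, $S\subseteq[k]$ and $b\in\mathbb R^k$. Suppose that $\langle u,b\rangle\ge H_\Phi(u)$ for all $u\ge0$ supported on $S$. Then for every $\eta>0$ there is an $\alpha$ with $\Phi_c(\alpha)<b_c+\eta$ for all $c\in S$.*

The target $\Psi$ need not be convex, but we assume $H_\Psi\not\equiv0$. We call it *symmetric* if $H_\Psi$ is invariant under permutations of the coordinates. In that case the set
$$L=\{\ell\in\mathbb R^k:\langle u,\ell\rangle\ge H_\Psi(u)\text{ for all }u\ge0\}$$
is a convex, permutation-invariant subset of $\mathbb R^k_+$. It contains every $\Psi(\alpha)$, so $H_\Psi(u)=\inf_{\ell\in L}\langle u,\ell\rangle$.

Fix $1\le s\le k$. Given $u\ge0$, sort it so that $u_1\ge\dots\ge u_k$. Let $r$ be the least integer in $\{0,\dots,s-1\}$ for which $u_{r+1}\le\tau/(s-r)$, where $\tau=\sum_{c>r}u_c$. The *pooled vector* is
$$u^{[s]}=\Big(u_1,\dots,u_r,\underbrace{\tfrac{\tau}{s-r},\dots,\tfrac{\tau}{s-r}}_{s-r},0,\dots,0\Big).$$
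This operation is familiar from the support norm of [AFS12]. By the choice of $r$, the vector $u^{[s]}$ is nonincreasing and majorizes $u$. It equals the sorted $u$ when $u$ has at most $s$ nonzero entries.

For a symmetric $\Psi$, define
$$\Lambda_\Psi(s)=\inf\{\lambda\ge1: H_\Psi(u)\le\lambda H_\Psi(u^{[s]})\text{ for all }u\ge0\}\in[1,\infty].\tag{1}$$
Pooling has a dual operation on loss vectors. Let $\ell^{(s)}$ be obtained from $\ell$ by capping all entries at the $s$-th smallest one.

**Lemma 2.2.** *If $\Psi$ is symmetric, then $H_\Psi(u^{[s]})=\inf_{\ell\in L}\langle u,\ell^{(s)}\rangle$ for all $u\ge0$.*

## 3 Correspondence between rankings and entropies

For a quantizer $q$, put $u^i_c=\mathbb P(Y=c,\,q(X)=i)$. Optimizing separately in each cell gives
$$R_\Phi(q)=\sum_iH_\Phi(u^i).\tag{2}$$
For a prior $\pi$, the generalized $f$-divergence attached to $\Phi$ in [Rep] has generator
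$$f_\Phi(t)=H_\Phi(\pi)-H_\Phi(\pi_1t_1,\dots,\pi_{k-1}t_{k-1},\pi_k).$$
We work with $H_\Phi$ because it does not depend on the prior.

**Definition.** The *distortion* of $\Phi$ relative to $\Psi$ is the least $\rho\ge1$ such that, for every distribution of $(X,Y)$ and all quantizers $q_1,q_2$,
$$R_\Phi(q_1)\le R_\Phi(q_2)\ \Longrightarrow\ R_\Psi(q_1)\le\rho\,R_\Psi(q_2).$$
It is infinite if there is no such $\rho$.

Thus minimizing the $\Phi$-risk over any family of quantizers gives a $\rho$-approximate minimizer of the $\Psi$-risk.

**Proposition 3.1.** *The distortion is at most $\rho$ if and only if $H_\Psi\le aH_\Phi\le\rho H_\Psi$ for some $a>0$.*

*Proof.* Sufficiency follows from (2). For necessity, take $u,v\in\mathbb R_+^k$, not both zero. Let $X$ take values $(1,c)$ and $(2,c)$ with probabilities proportional to $u_c$ and $v_c$, and let $Y$ be the second coordinate of $X$. Let $q_1$ merge the points $(1,c)$ and separate all others. Let $q_2$ do the same with the points $(2,c)$. By (2),
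$$H_\Phi(u)\le H_\Phi(v)\ \Longrightarrow\ H_\Psi(u)\le\rho H_\Psi(v).$$
Taking $v=0$ shows that $H_\Psi$ vanishes wherever $H_\Phi$ does. On the set where $H_\Phi>0$, homogeneity gives $H_\Psi(u)/H_\Phi(u)\le\rho H_\Psi(v)/H_\Phi(v)$. Take $a$ to be the supremum of $H_\Psi/H_\Phi$ on this set. ∎

In particular, distortion one is universal equivalence, and this case is the characterization in [Rep, DKR18]. When proving lower bounds, we rescale $\Phi$ so that $a=1$.

## 4 Characterization of the best distortion

**Definition.** Let $\rho_\Psi(d)$ be the infimum of the distortion relative to $\Psi$ over all convex losses with at most $d$ scores.

A simple way to obtain such a loss is to compose the convex loss of [DKR18, Proposition 3] with a matrix $A\in\mathbb R^{k\times d}$:
$$\Phi^A_c(\alpha)=G(A\alpha)-(A\alpha)_c,\qquad G(z)=\sup_{u\in\Delta_k}\{\langle u,z\rangle+H_\Psi(u)\}.\tag{3}$$
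For the logistic target, this is the usual softmax loss with logits $A\alpha$. Our main result says that a random $A$ is nearly optimal among all convex losses.

**Theorem 4.1.** *Let $2\le s\le k$ and $0<\varepsilon\le1$.*

*(a) Every symmetric $\Psi$ satisfies $\rho_\Psi(s-1)\ge\Lambda_\Psi(s)$.*

*(b) Let $d\ge C\varepsilon^{-2}s\log(ek/s)$, and let $A\in\mathbb R^{k\times d}$ have independent standard Gaussian entries. With probability at least $1-2e^{-d/C}$, simultaneously for all symmetric $\Psi$, the loss $\Phi^A$ has distortion at most $(1+\varepsilon)\Lambda_\Psi(s)$.*

*(c) If $d\ge Cs^2\log k$, every symmetric $\Psi$ admits a convex loss with $d$ scores and distortion at most $\Lambda_\Psi(s)$.*

The proof is in the appendix. Part (a) comes from Helly's theorem, and parts (b) and (c) show that this is essentially the only obstruction.

**Remark.** The theorem also applies to exact equivalence. Let $s$ be the least integer with $\Lambda_\Psi(s)=1$. Then the fewest scores of a convex loss universally equivalent to $\Psi$ lies between $s-1$ and $O(s^2\log k)$. We do not know whether the square is needed.

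## 5 Approximate equivalence to the 0-1, hinge and logistic losses

In the examples, $u\in\Delta_k$ is sorted, $s\ge2$, $p=u^{[s]}$, and $r,\tau$ are as in §2. If $p_s=0$ then $p=u$, so we assume $p_s>0$. Note that
$$\langle u,y\rangle=\langle p,y\rangle\quad\text{whenever }y_{r+1}=\dots=y_k.\tag{4}$$

**Example (0-1 and top-$j$ losses).** One predicts $j<k$ labels and pays one if $Y$ is not among them. Thus $H_\Psi(u)=\sum_{c>j}u_c$, and $j=1$ is the 0-1 loss. For $s\le j$ we have $\Lambda_\Psi(s)=\infty$. Let $s>j$. If $r\ge j$, pooling does not change the entropy. Otherwise
$$H_\Psi(p)=\tau\,\frac{s-j}{s-r},\qquad H_\Psi(u)\le\tau\,\frac{k-j}{k-r}.$$
The resulting bound on the ratio is largest at $r=0$, where the uniform vector attains it. Hence
$$\Lambda_\Psi(s)=\frac{1-j/k}{1-j/s}.$$

**Example (hinge-type losses).** Let $\Psi_c(\alpha)=\sum_{j\ne c}\phi(-\alpha_j)$ with $\mathbf 1^T\alpha=0$, as in [LLW04, Rep], where $\phi$ is nonincreasing and $\inf\phi=0$. Then
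$$H_\Psi(u)=\inf_\alpha\sum_j(1-u_j)\phi(-\alpha_j).$$
For each $j$, either $p_j=u_j$ or $p_j\le1/s$. So $1-u_j\le\frac{s}{s-1}(1-p_j)$, and $\Lambda_\Psi(s)\le s/(s-1)$. Whatever $\phi$ is, $O(\log k)$ scores achieve any fixed distortion above one.

**Example (pairwise exponential loss).** For $\Psi_c(\alpha)=\sum_{j\ne c}e^{\alpha_j-\alpha_c}$ we have $H_\Psi(u)=\sum_c\sum_{j\ne c}\sqrt{u_cu_j}$. Take $\alpha_c=\frac12\log p_{\min(c,s)}$. For $c\le s$, each of the $k-s$ terms of $\Psi_c(\alpha)$ with $j>s$ is at most each of the other $s-1$ terms. By (4),
$$H_\Psi(u)\le\langle p,\Psi(\alpha)\rangle\le\tfrac{k-1}{s-1}H_\Psi(p).$$
The uniform vector gives equality, so $\Lambda_\Psi(s)=(k-1)/(s-1)$. Distortion $\rho$ requires at least $(k-1)/\rho$ scores.

**Example (logistic loss).** Here $H_\Psi$ is the Shannon entropy, so quantizers are ranked by mutual information. Put $\lambda=\log k/\log s$ and $w_c=p_{\min(c,s)}^{\lambda}$. The sum $\sum_cw_c$ is convex in $p$, and $p$ is a mixture of the uniform distributions on $[n]$, $n\le s$. At these distributions the sum equals $n^{1-\lambda}\le1$ if $n<s$, and $ks^{-\lambda}=1$ if $n=s$. Therefore $\sum_cw_c\le1$, and Gibbs' inequality and (4) give
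$$H_\Psi(u)\le-\sum_cu_c\log w_c=\lambda H_\Psi(p).$$
The uniform vector again gives equality, so $\Lambda_\Psi(s)=\log k/\log s$.

Applying Theorem 4.1(a), and then (b) with $\varepsilon=1/\log k$ and $s=\lfloor d/(2C\log^3k)\rfloor$, gives the following.

**Corollary 5.1.** *Let $k\to\infty$ with $d<k$ and $\log d/\log\log k\to\infty$. For the logistic target,*
$$\rho_\Psi(d)=(1+o(1))\frac{\log k}{\log d},$$
*and with high probability a softmax layer with fixed Gaussian weights attains this value.*

The proof of (b) shows that such a layer fits *every* distribution on $[k]$ with cross-entropy within this factor of its entropy. This quantifies the softmax bottleneck of [YDSC18]. For the additive error of low-dimensional exponential families, see [Rau13].

For the 0-1 loss we can also treat very few scores and distortion close to one. Call a convex loss a *linear-layer loss* if $\Phi_c(\alpha)=g(\alpha)-(A\alpha)_c+b_c$ for some $g,A,b$, as in (3).

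**Theorem 5.2.** *Let $\Psi$ be the 0-1 loss and $0<\varepsilon\le1$.*

*(a) For all $d\ge1$, we have $\big(k/(d+1)\big)^{1/d}\le\rho_\Psi(d)\le\lceil k^{1/d}\rceil$.*

*(b) The fewest scores $d$ that achieve distortion at most $1+\varepsilon$ satisfies*
$$\frac{\log(1+\varepsilon k)}{2\varepsilon}-1\le d\le C\,\frac{\log(2/\varepsilon)\,\log k}{\varepsilon}.$$

*(c) If $k^{-1/2}\le\varepsilon\le1/4$, every linear-layer loss with distortion at most $1+\varepsilon$ has*
$$d+2\ge\frac{\log k}{C\varepsilon^2\log(1/\varepsilon)}.$$

We do not know whether the factor $\log(2/\varepsilon)$ in (b) can be removed. Our last result shows that both ends of the logarithmic gap in Theorem 4.1 occur, and that symmetry is needed.

**Proposition 5.3.**

*(a) For the top-$j$ loss with $2j\le k$, we have $\Lambda_\Psi(2j)\le2$, yet distortion $\rho$ requires $d\ge j\log(k/(4j))/\log(4\rho)$.*

*(b) For the logistic loss with $k=s^2$, distortion $\Lambda_\Psi(s)=2$ is achieved with $2(s-1)$ scores.*

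*(c) Let the labels be $(i,\pm)$, $i\le k/2$. One predicts a sign for every $i$, and pays one if the sign of the observed label is wrong. The entropy $\sum_i\min(u_{i,+},u_{i,-})$ is a sum of two-label terms, yet finite distortion requires $k/2$ scores.*

## Appendix A

**Proof of Lemma 2.1.** The set
$$U=\{y\in\mathbb R^S:\text{for some }\alpha,\ y_c>\Phi_c(\alpha)\text{ for all }c\in S\}$$
is open, convex and upward closed. If it omits $(b_c+\eta)_{c\in S}$, separation gives a nonzero $u\ge0$ supported on $S$ with $\langle u,b+\eta\mathbf 1\rangle\le\inf_{y\in U}\langle u,y\rangle=H_\Phi(u)$. This contradicts the hypothesis. ∎

**Proof of Lemma 2.2.** By symmetry, assume that $u$ is nonincreasing. Let $\ell\in L$, and let $a\in L$ be its nondecreasing rearrangement. Then
$$\langle u,\ell^{(s)}\rangle\ge\langle u,a^{(s)}\rangle\ge\langle u^{[s]},a^{(s)}\rangle=\langle u^{[s]},a\rangle\ge H_\Psi(u^{[s]}).$$
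The first step is the rearrangement inequality. The second is summation by parts, since $u^{[s]}$ majorizes $u$.

Conversely, choose $\ell\in L$ with $\langle u^{[s]},\ell\rangle\le H_\Psi(u^{[s]})+\eta$. Sort it in nondecreasing order, and replace its coordinates $r+1,\dots,s$ by their average. The new $\ell$ is sorted and lies in $L$, and its inner product with $u^{[s]}$ has not increased. Now $\ell^{(s)}$ is constant on $\{r+1,\dots,k\}$, so $\langle u,\ell^{(s)}\rangle=\langle u^{[s]},\ell\rangle$. Let $\eta\to0$. ∎

The upper bounds in the main theorem rest on two more lemmas. The first says that one subspace approximates all capped vectors with small *relative* error in every coordinate. The vectors $w_T$ in its proof are the dual certificates of compressed sensing [CT05].

**Lemma A.1.** *Let $A$ be as in Theorem 4.1(b), and let $V=\operatorname{range}(A)+\mathbb R\mathbf 1$. With probability at least $1-2e^{-d/C}$, for every $\ell\in\mathbb R_+^k$ there is a $y\in V$ with $\ell^{(s)}\le y\le(1+\varepsilon)\ell^{(s)}$.*

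*Proof.* If $d\ge k$, then $V=\mathbb R^k$ almost surely. For $d<k$ we use the Kashin–Garnaev–Gluskin theorem ([GG84]; see [FR13, Chapters 9–10]). It states that, with probability at least $1-2e^{-d/C_0}$,
$$\|x\|_2\le C_0\sqrt{\log(ek/d)/d}\ \|x\|_1\qquad\text{for all }x\in\ker A^T .$$
Let $|T|\le s$ and $x\in\ker A^T$. For $C$ large, $\|x_T\|_1\le\sqrt s\|x\|_2\le\frac\varepsilon4\|x\|_1$, and hence $\|x_T\|_1\le\frac\varepsilon3\|x_{T^c}\|_1$.

The functional $x_{T^c}\mapsto-\sum_{c\in T}x_c$ is therefore well defined on the projection of $\ker A^T$, and its norm with respect to $\|\cdot\|_1$ is at most $\varepsilon/3$. Extend it by the Hahn–Banach theorem. This gives a vector $w_T\perp\ker A^T$ that equals $1$ on $T$ and has entries in $[-\varepsilon/3,\varepsilon/3]$ elsewhere. Since $w_T\in\operatorname{range}(A)$, the vector
$$z_T=\frac{\mathbf 1-w_T}{1-\varepsilon/3}$$
lies in $V$. It satisfies $\mathbf 1_{T^c}\le z_T\le(1+\varepsilon)\mathbf 1_{T^c}$.

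Let $a_1\le\dots\le a_k$ be the entries of $\ell$, and let $T_j$ be the positions of the first $j$ of them. Then
$$\ell^{(s)}=a_1\mathbf 1+\sum_{j<s}(a_{j+1}-a_j)\mathbf 1_{T_j^c}.$$
All coefficients are nonnegative, so replacing each $\mathbf 1_{T_j^c}$ by $z_{T_j}$ gives $y$. ∎

For the second lemma, consider maps $h_1,\dots,h_t:[k]\to[w]$. A *bucket* is a pair in $[t]\times[w]$. Label $c$ belongs to the buckets $N(c)=\{(i,h_i(c)):i\le t\}$, and we put $N(S)=\bigcup_{c\in S}N(c)$. The treatment of exceptional labels below follows expander arguments for set membership [BMRV02]. Exact partitions of unity of this kind were obtained from perfect hashing in [LGA23, NSW23].

**Lemma A.2.** *Let $n\ge1$ and $0<\delta\le1$. There are such maps, with $O(n\delta^{-1}\log k)$ buckets in total, having the following property. For every $S\subseteq[k]$ with $|S|\le n$, there are nonempty sets $E_c\subseteq N(c)$, $c\in S$, for which the functions*
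$$g_c(j)=\frac{|N(j)\cap E_c|}{|E_c|}$$
*satisfy $\sum_{c\in S}g_c(j)\le1+\delta$ for all $j\in[k]$. If $\delta=1/n$, this sum is at most $1$.*

*Proof.* Put $w=2^{17}n$, $t=\lceil C_1\delta^{-1}\log k\rceil$ and $m=\lceil\delta n\rceil$. Choose all values $h_i(c)$ independently and uniformly. For $C_1$ large, the following two properties hold together with positive probability.

1. For each $|S|\le n$, fewer than $m$ labels $j$ satisfy $|N(j)\cap N(S\setminus\{j\})|>t/4$.
2. Each $B\subseteq[k]$ with $|B|\le2\delta n$ satisfies $|N(B)|\ge(1-\delta/16)t|B|$.

For property 1, fix $S$ and a set $U$ of $m$ labels. For each $i$, reveal $h_i$ on $S\cup U$ one label at a time, with $U$ last. Call it a *repeat* when a label of $U$ lands in an occupied bucket. This has conditional probability at most $2n/w=2^{-16}$. In a bucket containing at least two of these labels, at least half of the labels from $U$ are repeats. So if every $j\in U$ satisfies the inequality in property 1, there are at least $mt/8$ repeats in $mt$ trials. This has probability at most $2^{mt}2^{-2mt}=2^{-mt}$. There are at most $k^{3n}$ pairs $(S,U)$, and $mt\ge C_1n\log k$. Hence property 1 fails with probability less than $1/2$.

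For property 2, fix $B$ with $|B|=b\le2\delta n$ and reveal its values in the same way. Failure requires at least $\delta tb/16$ repeats in $tb$ trials, each of conditional probability at most $b/w$. This has probability at most
$$\big(16eb/(\delta w)\big)^{\delta tb/16}\le2^{-\delta tb/16}.$$
Finally, $\sum_{b\ge1}k^b2^{-\delta tb/16}<1/2$.

Fix maps with both properties, and a set $S$. Let $B_0$ consist of the exceptional labels in property 1, so that $|B_0|<\delta n$. Starting from $B=B_0$, repeatedly add a label $j\notin B$ with $|N(j)\cap N(B)|>\delta t/8$. If $B_0$ is empty, nothing is added. Otherwise the process stops before $|B|=2|B_0|$, because at that size we would have $|N(B)|<t|B|-\delta t|B|/16$, contrary to property 2.

Property 2 applies to all subsets of the final $B$, and we may assume $\delta t\ge16$. Hall's theorem then gives disjoint sets $E_c\subseteq N(c)$, $c\in B$, of size $\lfloor(1-\delta/16)t\rfloor\ge(1-\delta/8)t$. For $c\in S\setminus B$, put
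$$E_c=N(c)\setminus\big(N(S\setminus\{c\})\cup N(B)\big).$$
This set has at least $t-t/4-t/8\ge t/2$ elements. We now bound $\sum_{c\in S}g_c(j)$.

- If $j\in B$, only labels $c\in B$ contribute. Their total is at most $1/(1-\delta/8)\le1+\delta$.
- If $j\notin B$, the labels $c\in B$ contribute at most $(\delta/8)/(1-\delta/8)\le\delta$. The other labels contribute exactly $1$ if $j\in S$, and at most $(t/4)/(t/2)$ if $j\notin S$.

When $\delta=1/n$, the set $B$ is empty and the sum is at most $1$. ∎

**Proof of Theorem 4.1.** Write $H=H_\Psi$ and $\Lambda=\Lambda_\Psi(s)$. In (b) and (c) we may assume $\Lambda<\infty$.

(a) Let $\Phi$ have $s-1$ scores and finite distortion $\rho$, so that $H\le H_\Phi\le\rho H$. Fix $\ell\in L$ and $\eta>0$. If $u\ge0$ has at most $s$ nonzero entries, Lemma 2.2 gives
$$\langle u,\rho\ell^{(s)}\rangle\ge\rho H(u^{[s]})=\rho H(u)\ge H_\Phi(u).$$
By Lemma 2.1, any $s$ of the convex sets
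$$\{\alpha\in\mathcal A:\Phi_c(\alpha)<\rho\ell^{(s)}_c+\eta\}\subseteq\mathbb R^{s-1},\qquad c\in[k],$$
have a common point. By Helly's theorem, all $k$ of them do. Letting $\eta\to0$ gives $H(u)\le H_\Phi(u)\le\rho\langle u,\ell^{(s)}\rangle$ for *every* $u\ge0$. Take the infimum over $\ell$ and apply Lemma 2.2 again. We get $H(u)\le\rho H(u^{[s]})$, that is, $\rho\ge\Lambda$.

(b) The definition of $G$ gives $\Phi^A(\alpha)\in L$ for every $\alpha$, so $H_{\Phi^A}\ge H$. For the other inequality, work on the event of Lemma A.1, which does not depend on $\Psi$.

Let $\ell\in L$. By Lemma 2.2 and (1), $\Lambda\ell^{(s)}\in L$. Choose $y\in V$ with
$$\Lambda\ell^{(s)}\le y\le(1+\varepsilon)\Lambda\ell^{(s)}.$$
Then $y\in L$. Writing $y=b\mathbf 1-A\alpha$, we have
$$G(A\alpha)=b+\sup_{u\in\Delta_k}\{H(u)-\langle u,y\rangle\}\le b.$$
Thus $\Phi^A(\alpha)\le y\le(1+\varepsilon)\Lambda\ell$. Taking the infimum over $\ell$ gives $H_{\Phi^A}\le(1+\varepsilon)\Lambda H$. In particular $\Phi^A$ is normalized, and Proposition 3.1 applies.

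(c) Use Lemma A.2 with $n=s$ and $\delta=1/s$, and take one score for each nonempty bucket $\beta$. For $\ell\in L$, let $\alpha(\ell)_\beta$ be the minimum of $\ell_j$ over the labels $j$ in $\beta$. On $\mathcal A=\operatorname{conv}\{\alpha(\ell):\ell\in L\}$, define the nonnegative convex functions
$$\Phi_c(\alpha)=\max_{\beta\in N(c)}\alpha_\beta .$$
Since $\Phi(\alpha(\ell))\le\ell$, we have $H_\Phi\le H$.

Let $u\ge0$ be supported on a set $S$ with $|S|\le s$. Then
$$\langle u,\Phi(\alpha)\rangle\ge\sum_{c\in S}\frac{u_c}{|E_c|}\sum_{\beta\in E_c}\alpha_\beta.\tag{5}$$
At $\alpha=\alpha(\ell)$, choose a minimizing label in each bucket, and let $P_{cj}$ be the fraction of buckets in $E_c$ whose chosen label is $j$. The right side of (5) equals $\sum_{c,j}u_cP_{cj}\ell_j$. The rows of $P$ sum to one. Its columns sum to at most one, because $P_{cj}\le g_c(j)$. By Birkhoff's theorem, $P$ is a mixture of injections $\iota:S\to[k]$. Each injection satisfies $\sum_cu_c\ell_{\iota(c)}\ge H(u)$ by symmetry.

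The right side of (5) is linear in $\alpha$, so it is at least $H(u)$ on all of $\mathcal A$. Hence $H_\Phi=H$ on vectors with at most $s$ nonzero entries. A general $u$ is majorized by $u^{[s]}$, so it is a mixture of permutations of $u^{[s]}$. Concavity of $H_\Phi$ gives $H_\Phi(u)\ge H(u^{[s]})\ge H(u)/\Lambda$, and Proposition 3.1 finishes the proof. ∎

The remaining lower bounds adapt the volume argument of [DG62], which was extended to multiple overlaps in [NSW23].

**Lemma A.3.** *Let $\Psi$ be the top-$j$ loss. Let $\Phi$ be a convex loss with $d$ scores and $H_\Psi\le H_\Phi\le\rho H_\Psi$, and let $\eta>0$.*

*(i) For all $\alpha$, we have $\sum_c(1-\Phi_c(\alpha))_+\le j$.*

*(ii) For each $T\subseteq[k]$ with $|T|=j$, some $\alpha_T$ satisfies $\Phi(\alpha_T)\le\rho\mathbf 1_{T^c}+\eta\mathbf 1$.*

*(iii) There is a probability measure $\nu$ on $\mathcal A$ with $\nu\{\max_{c\in T}\Phi_c\le\lambda\rho+\eta\}\ge\lambda^d$ for all $|T|=j$ and $\lambda\in[0,1]$.*

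*Proof.* For (i), put $S=\{c:\Phi_c(\alpha)<1\}$ and use $\sum_{c\in S}\Phi_c(\alpha)\ge H_\Psi(\mathbf 1_S)\ge|S|-j$. Part (ii) is Lemma 2.1 with $b=\rho\mathbf 1_{T^c}$.

For (iii), let $\nu$ be uniform on $K=\operatorname{conv}\{\alpha_T\}$ within its affine hull. The set $(1-\lambda)\alpha_T+\lambda K\subseteq K$ has measure at least $\lambda^d$. On it, convexity gives $\Phi_c\le\lambda\rho+\eta$ for $c\in T$. ∎

**Proof of Theorem 5.2.** (a) Apply Lemma A.3 with $j=1$, and integrate (i) against $\nu$:
$$1\ge\sum_c\int_0^1\nu\{\Phi_c\le y\}\,dy\ge k\int_\eta^1\Big(\frac{y-\eta}{\rho}\Big)^ddy=\frac{k(1-\eta)^{d+1}}{(d+1)\rho^d}.$$
Letting $\eta\to0$ gives the lower bound.

For the upper bound, let $n=\lceil k^{1/d}\rceil$ and $K=[0,1]^d$. Choose distinct points $\alpha_c\in\{0,\frac1{n-1},\dots,1\}^d$, and define on $K$
$$\Phi_c(\alpha)=n\min\{\lambda\ge0:\alpha\in\alpha_c+\lambda(K-\alpha_c)\}.$$
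This function is convex, at most $n$, and zero at $\alpha_c$. The sets $\{\Phi_c<1\}$ are the interiors, relative to $K$, of distinct grid cubes of side $1/n$. They are disjoint, so $H_\Psi\le H_\Phi\le nH_\Psi$. For $n=2$ this is the binary-encoding loss of [RTA18].

(b) Put $x=\varepsilon(d+1)$. By (a), $\varepsilon k\le xe^x\le e^{2x}-1$, which is the lower bound.

For the upper bound, choose a power of two $\theta\in(\varepsilon/4,\varepsilon/2]$. Apply Lemma A.2 with $\delta=\theta n/2$ for each $n=2,4,\dots,1/\theta$, and once more with $(n,\delta)=(4/\theta,1)$. Let $M$ be the matrix whose rows are the indicators of all these buckets. It has $O(\varepsilon^{-1}\log(2/\varepsilon)\log k)$ rows.

For every $S$ with $|S|\ge2$, there are functions $g_c\ge0$ in the row space of $M$ with $g_c(c)=1$ and
$$\sum_{c\in S}g_c\le1+\theta(|S|-1).\tag{6}$$
To see this, consider three cases.

- If $|S|\le1/\theta$, use the $n$ with $n/2<|S|\le n$.
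- If $1/\theta<|S|\le4/\theta$, the last system gives the bound $2$, which suffices.
- If $|S|>4/\theta$, split $S$ into $\lceil\theta|S|/4\rceil$ blocks of size at most $4/\theta$. The total is at most $2\lceil\theta|S|/4\rceil\le\theta|S|$.

On $\mathcal A=M\Delta_k$, define a convex loss by the linear program
$$\Phi_c(\alpha)=1-\max\{p_c:p\in\Delta_k,\ Mp=\alpha\}.$$
Since $0\le\Phi_c\le1$ and $\Phi_c(Me_c)=0$, we have $H_\Phi\le H_\Psi$. Every feasible $p$ satisfies $p_c\le\langle g_c,p\rangle$, and this upper bound depends only on $\alpha$. So (6) gives $\sum_{c\in S}\Phi_c(\alpha)\ge(1-\theta)(|S|-1)_+$ for all $S$. Apply this to $S=\{c:u_c>y\}$ and integrate over $y>0$. We obtain $H_\Phi\ge(1-\theta)H_\Psi$, so the distortion is at most $1/(1-\theta)\le1+\varepsilon$.

(c) The vectors $\mathbf 1-\Phi(\alpha)$ lie in a subspace of dimension at most $d+2$. By Lemma A.3(i) and (ii), the matrix with rows $\mathbf 1-\Phi(\alpha_{\{c\}})$ has diagonal entries in $[1-\eta,1]$ and other entries in $[-\varepsilon-\eta,\eta]$. Let $\eta\to0$ along a convergent subsequence. The limit is a $k\times k$ matrix of rank at most $d+2$, with unit diagonal and other entries of absolute value at most $\varepsilon$. By [Alo03, Theorem 9.3], for $k^{-1/2}\le\varepsilon<1/2$ every such matrix has rank $\Omega\big(\log k/(\varepsilon^2\log(1/\varepsilon))\big)$. ∎

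**Proof of Proposition 5.3.** (a) The value of $\Lambda_\Psi$ was computed in §5. Use Lemma A.3 with $\eta=1/4$ and $\lambda=1/(4\rho)$. Each of the $\binom kj$ events $\{\max_{c\in T}\Phi_c\le1/2\}$ has measure at least $(4\rho)^{-d}$. By (i), at most $2j$ labels have $\Phi_c(\alpha)\le1/2$ at any point, so a point lies in at most $4^j$ events. Hence $(k/j)^j(4\rho)^{-d}\le4^j$.

(b) Write each label as a pair in $[s]^2$, and add the logistic losses of the two coordinates. The entropy of this loss is the sum of the two marginal Shannon entropies. It lies between the joint entropy and twice the joint entropy.

(c) Suppose $H_\Psi\le H_\Phi\le\rho H_\Psi$. For each sign vector $\sigma$, the entropy vanishes on vectors supported on the labels $(i,\sigma_i)$. Lemma 2.1 gives a point $\alpha_\sigma$ with $\Phi_{i,\sigma_i}(\alpha_\sigma)<1/2$ for all $i$.

On the other hand, $\Phi_{i,+}+\Phi_{i,-}\ge1$ everywhere. So the polytopes $\operatorname{conv}\{\alpha_\sigma:\sigma_i=+\}$ and $\operatorname{conv}\{\alpha_\sigma:\sigma_i=-\}$ are disjoint, and some affine function is positive on the first and negative on the second. Together these functions form an affine map $\mathbb R^d\to\mathbb R^{k/2}$ whose image meets every open orthant. Every affine hyperplane misses some open orthant, so the map is onto and $d\ge k/2$. ∎
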